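\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\def\beginproof{\noindent{\bf Proof.}\quad}
\def\finproof{\hfill$\diamondsuit$\medskip}
\newcommand{\E}{{\bf E}}
\newcommand{\one}{{\bf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tot}[1]{\langle #1\rangle}

\begin{document}

\title{The Social Balance transition on nearly regular triangle-rich networks (with an application to XOR-SAT)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The triad dynamics of Antal, Krapivsky and Redner repairs the imbalanced triangles of a signed network, choosing friendship with propensity $p$. On the complete graph it has a phase transition at $p=1/2$. We prove that the slow phase below $1/2$ needs neither density nor expansion. The results are:
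\begin{enumerate}
\item Fix $1/5<p<1/2$ and $K\ge1$. Take any network with $n$ edges and connected triadic dual in which every edge lies in between $d$ and $Kd$ triangles, where $d$ is at least a constant $d_0(p,K)$. From every imbalanced state, the expected time to social balance is $e^{\Theta(n)}$. For $p\ge1/2$ it is at most $n^2$ on all networks.
\item Already for $K=2$, the constant $d_0(p,K)$ must tend to infinity as $p\uparrow1/2$.
\item The lower bound comes from a criterion for exponentially long survival that uses only local drift inequalities and does not require monotonicity.
\end{enumerate}
As an application, for $k\ge3$ the random walk algorithm needs exponential time on {\em every} connected $k$-XOR formula whose variable degrees lie between $d$ and $Kd$, with $d\ge d_0(k,K)$, and in which no two clauses share two variables.
\end{abstract}

\section{Introduction}

Heider's theory \cite{heider}, given graph-theoretic form by Cartwright and Harary \cite{ch}, regards a triangle with an odd number of hostile links as unstable. Antal, Krapivsky and Redner \cite{akr} asked whether a society that repairs such triangles one at a time becomes balanced in reasonable time. On the complete graph, rate equations and simulations led them to a sharp answer in terms of the propensity $p$ for friendship. Balance comes quickly for $p>1/2$, in polynomial time for $p=1/2$, and in time exponential in the number of edges for $p<1/2$. See \cite{review} for a recent survey.

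Other networks can behave quite differently. Simulations on the triangular lattice show no exponential phase \cite{lattice}. Istrate \cite{istrate} began the rigorous study of the dynamics on general graphs. He obtained a linear bound for a cycle of triangles and, through annihilating random walks, a cubic bound for $p=1/3$ when each edge lies in exactly two triangles. In those cases a move never increases the number of imbalanced triangles. When an edge lies in more triangles, imbalance can branch as well as annihilate, and the analysis of the random process was left open.

The same question arises in satisfiability. For $p=1/3$ the dynamics is the RandomWalk algorithm \cite{papa}, also called pure WalkSAT, run on a system of parity constraints \cite{xor}. Exponential lower bounds for this algorithm are known for random formulas and for specially constructed ones \cite{abs,chh,ghj}. The two results closest to ours concern XOR-SAT. Kaski \cite{kaski} proved such a bound for a random ensemble of regular systems, using their strong expansion. Istrate, Bonchi\c{s} and Marin \cite[Theorem 3(iii)]{ibm} proved one for uniquely satisfiable formulas, assuming that the distance to the solution drifts upward at all assignments in a linear range of distances. This assumption is sensitive to global geometry. With clauses of size three, if the wrong variables fill a region with small boundary, the drift points toward the solution.

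We show that connectivity is the only global property needed. Theorem~\ref{main} gives a lower bound $e^{\Omega(n)}$ for a class of local search rules on all connected formulas with large, comparable degrees in which no two clauses share two variables. The degrees may stay constant as $n$ grows. The formula may be one-dimensional, locally tree-like or full of bottlenecks, and it may have exponentially many solutions. For social balance we obtain an exponential phase at each $p\in(1/5,1/2)$ once the edges lie in sufficiently large, comparable numbers of triangles (Theorem~\ref{balance}). Thus the mean-field value $1/2$ is the limiting upper end of the exponential phase, whatever the shape of the network. Our argument does not cover $p\le1/5$ or unbounded degree ratios, and the degree it requires is a very large constant.

For the contact process, long survival on arbitrary connected graphs was proved in \cite{mmvy,sv}. Those arguments use monotonicity, which allows one to discard edges and work on a tree. Survival of non-monotone branching annihilating walks has been proved on lattices \cite{bg,bccgo}, where block constructions are available. We have neither tool. In Section~\ref{rd} we start from an inequality of Fisher--KPP type \cite{fisher,kpp} with a small error at every active site. By repeatedly smoothing and applying a concave function we reduce the error until even the narrowest bottleneck compensates for it. Section~\ref{survival} establishes the starting inequality, and the remaining sections draw the consequences.

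\section{Preliminaries}

\begin{definition}
{\bf Triad dynamics \cite{akr}.} The edges of a graph $G$ carry signs. A triangle is {\em imbalanced} if it has one or three negative edges. At each step a uniformly random imbalanced triangle is chosen. If it has one negative edge, that edge is flipped with probability $p$, and each of the other two with probability $(1-p)/2$. If it has three, a uniformly random one is flipped. A state with no imbalanced triangle is {\em balanced}, and there the process stops.
\end{definition}

\begin{definition}
A {\em $k$-XOR formula} on a set $V$ of $n$ boolean variables is a family of {\em clauses}, each prescribing the parity of a set of $k$ variables. It is {\em linear} if two clauses share at most one variable. We write $i\sim j$ if $i\ne j$ lie in a common clause, and call the formula {\em connected} if this graph is connected. The {\em degree} $d_i$ is the number of clauses containing $i$. The formula is {\em $(d,K)$-regular} if $1\le d\le d_i\le Kd$ for all $i$.
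\end{definition}

\begin{definition}
Let $0<\alpha\le\beta\le 1$. An {\em $(\alpha,\beta)$-walk} repeatedly chooses a uniformly random violated clause $Q$ and flips one of its variables. Variable $j\in Q$ is chosen with probability $q(Q,j)\in[\alpha,\beta]$, which may depend on the current assignment. The walk stops at a solution, and $T$ denotes its number of steps.
\end{definition}

Until the end of Section~\ref{survival}, $k\ge3$ and the formula is connected, linear and $(d,K)$-regular. Each variable $i$ then has $(k-1)d_i$ neighbors, so $n>d$.

We add some bookkeeping that does not affect the walk. For each clause $Q$ and each $i\in Q$, the {\em owner} of $(Q,i)$ is the most recently flipped variable of $Q\setminus\{i\}$. Initial owners are arbitrary. A {\em state} is an assignment together with the list of owners.

Let $x_Q$ be the indicator that $Q$ is violated, and put
\[
\rho_j=\frac1{d_j}\sum_{Q\ni j}x_Q,\qquad
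r_j=\frac1{d\sqrt{(k-1)\alpha\beta}}\sum_{Q\ni j}x_Q\,q(Q,j).
\]
The next variable flipped is $j$ with probability proportional to $r_j$. For a function $h$ of the state, let $\nabla_jh$ be its change when $j$ is flipped. Its {\em drift} and {\em activity} are
\[
Lh=\sum_jr_j\nabla_jh,\qquad |L|h=\sum_jr_j|\nabla_jh|.
\]
For a vector $h\in{\bf R}^V$ define
\[
\nu_i=\sum_{j\sim i}\frac1{d_j},\qquad \tot h=\sum_i\nu_ih_i,\qquad
(\Delta h)_i=\frac1{d\nu_i}\sum_{j\sim i}(h_j-h_i).
\]
Then $2/K\le\nu_i\le kK$. The matrix $\Delta$ is a Markov generator, reversible with respect to $\nu$, with exit rates at most $K$. In particular $\tot{\Delta h}=0$. Products, functions and inequalities of vectors are understood coordinatewise.

\section{Connection with reaction-diffusion inequalities}\label{rd}

In the next definition one should think of $f_i$ as measuring the disorder near $i$. Disorder diffuses, is created at rate $\gamma$, and is lost at a small rate $\eta$. The quantity $F$ that diffuses need only be close to $f$.

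\begin{definition}
Let $M\ge2$ and $R\ge1$. An {\em $(M,R)$-certificate} consists of a number $0<\eta\le1/R$ and two maps $f,F$ from states to $[0,1]^V$, with $f=0$ at solutions, such that
\[
\gamma:=Lf-\Delta F+\eta f
\]
satisfies the following at every state:
\begin{enumerate}
\item[(C1)] $\tot{|\nabla_jf|}\le M$ for every $j$;
\item[(C2)] $|L|f+|F-f|+\eta f\le M\gamma$;
\item[(C3)] $R\eta f(1-f)\le\gamma$.
\end{enumerate}
\end{definition}

A certificate does not directly give $\tot f$ a positive drift. The loss $\eta\tot f$ grows with the volume of the disordered region, whereas the gain may come only from its boundary. Nevertheless, a value of $R$ independent of $n$ is enough.

\begin{theorem}\label{criterion}
There is $M_0=M_0(k,K)$ with the following property. Suppose that $M\ge M_0$, $n\ge M^2$, and the walk has an $(M,M^{200})$-certificate. Let $\theta=1/(8M^2)$ and let $W_0$ be the value of $\tot f$ at the initial state. Then, for all $N\ge1$,
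\[
\Pr[T\le N]\le e^{-\theta W_0}+Ne^{-\theta n/(2K)}.
\]
\end{theorem}

\beginproof
In this proof $C,c$ denote positive constants depending only on $k,K$. By (C2), every $(M,R)$-certificate satisfies $\gamma\ge0$ and
\begin{equation}\label{lap}
|\Delta F|\le|Lf|+\eta f+\gamma\le2M\gamma.
\end{equation}
For $t\ge1$ let $U=(I-t\Delta)^{-1}$. This is a stochastic matrix, and
\begin{equation}\label{res}
\tot{Uh}=\tot h,\qquad t\Delta U=tU\Delta=U-I,\qquad U_{ii}\ge\frac1{1+Kt}.
\end{equation}
Connectivity enters only through the next proposition. Part (a) is a resolvent version of the classical return probability bound for regular graphs \cite[Chapter 6]{af}.

\begin{proposition}\label{kernel}
(a) If $1\le t\le n^2$, then $U_{ij}\le C/\sqrt t$ for all $i,j$.

(b) Every $h\in{\bf R}^V$ satisfies $\max h-\min h\le n^2\tot{|\Delta h|}$.
\end{proposition}

\beginproof
Write ${\cal E}(h)=-\tot{h\Delta h}=d^{-1}\sum(h_i-h_l)^2$, where the sum is over unordered pairs $i\sim l$.

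(a) Let $h_i=U_{ij}$, so that $h-t\Delta h=\one_j$. By the maximum principle $H:=h_j=\max h$. Also $\tot h=\nu_j$ and $t{\cal E}(h)\le\nu_jH$. The set $S=\{i:h_i>H/2\}$ has size at most $C/H$. If $S=V$ then $H\le C/n\le C/\sqrt t$. Otherwise we claim that ${\cal E}(h)\ge H^2/(12|S|)$, which gives $cH^3\le CH/t$ and proves (a).

If $|S|\le d$, then $j$ has at least $d$ neighbors outside $S$, so ${\cal E}(h)\ge H^2/4$. If $|S|>d$, take a shortest path $j=v_0,\ldots,v_m$ to $V\setminus S$. The neighborhoods of $v_0,v_3,v_6,\ldots$, with indices at most $m-2$, are disjoint subsets of $S$. Hence $m\le3|S|/d$. Cauchy--Schwarz along the path gives ${\cal E}(h)\ge H^2/(4dm)$, proving the claim.

(b) Let $H=\max h-\min h$. A path from a minimum to a maximum gives ${\cal E}(h)\ge H^2/(nd)$. On the other hand, ${\cal E}(h)=-\tot{(h-\min h)\Delta h}\le H\tot{|\Delta h|}$.
\finproof

The main step improves a certificate at almost no cost in $M$.

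\begin{proposition}\label{amplify}
Let $R$ be sufficiently large in terms of $k,K$, with $R\le n^4$ and $M\le R^{1/100}$. Given an $(M,R)$-certificate $(\eta,f,F)$, there is a $((1+6R^{-1/16})M,\,2R)$-certificate $(\eta^*,f^*,F^*)$ with $\tot{f^*}\ge\tot f$ at every state.
\end{proposition}

\beginproof
Set $t=\sqrt R$ and $\vartheta=t^{-1/8}$, so that $M\le t^{1/50}$. Define
\[
\bar f=Uf,\qquad \bar F=U\max(f,F),\qquad \bar\gamma=U\gamma.
\]
Then $\bar F\ge\bar f$, and applying $U$ to (C2) gives
\begin{equation}\label{smooth}
|L|\bar f+(\bar F-\bar f)\le M\bar\gamma.
\end{equation}
By (\ref{res}) we have $|\Delta\bar F|\le1/t$ and $\Delta U(f-F)_+\le U(f-F)_+/t\le M\bar\gamma/t$. Since $\bar F=UF+U(f-F)_+$,
\begin{equation}\label{smoothdrift}
L\bar f=\Delta UF+\bar\gamma-\eta\bar f\ge\Delta\bar F+(1-\vartheta)\bar\gamma-\eta\bar f.
\end{equation}
Next, $\gamma\le(1+Kt)\bar\gamma$ by (\ref{res}). Together with (\ref{lap}) this yields
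\[
|\bar f-f|\le U|f-F|+tU|\Delta F|+|F-f|\le CtM\bar\gamma.
\]
Using (C3) and $\eta\le1/R=t^{-2}$, we obtain
\begin{equation}\label{logistic}
\eta\bar f(1-\bar f)\le\eta f(1-f)+\eta|\bar f-f|\le CM\bar\gamma/t\le\vartheta^2\bar\gamma.
\end{equation}
So the loss is negligible unless $\bar f$ is close to $1$. We suppress it there by composing with a function that is almost flat near $1$. Define $\psi$ on $[0,1]$ by $\psi(0)=0$, $\psi(1)=1$ and
\[
\psi'(x)=\psi'(0)\exp\bigl(-(x-1+2\vartheta)_+/\vartheta^2\bigr).
\]
This function is concave, $\psi(x)\ge x$, $\psi'(0)\le1+3\vartheta$, and $\log\psi'$ is $\vartheta^{-2}$-Lipschitz. Put
\[
f^*=\psi(\bar f),\qquad F^*=\psi(\bar F),\qquad \eta^*=\eta/R.
\]
Clearly $f^*=0$ at solutions, $\tot{f^*}\ge\tot f$, $\eta^*\le1/(2R)$, and (C1) holds with constant $(1+3\vartheta)M$.

By (C1) and Proposition~\ref{kernel}(a), a flip changes each coordinate of $\bar f$ by at most $CM/\sqrt t$. Over such an interval the relative change of $\psi'$ is at most $CMt^{-1/4}\le\vartheta/M$. Hence, by (\ref{smooth}),
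\begin{equation}\label{chain}
Lf^*\ge\psi'(\bar f)(L\bar f-\vartheta\bar\gamma),\qquad
|L|f^*+|F^*-f^*|\le(1+\vartheta)M\psi'(\bar f)\bar\gamma.
\end{equation}
We have $0\le\psi'(\bar f)-\psi'(\bar F)\le\psi'(\bar f)(\bar F-\bar f)/\vartheta^2$. By concavity and $|\Delta\bar F|\le1/t$,
\[
\Delta F^*\le\psi'(\bar F)\Delta\bar F
\le\psi'(\bar f)\Bigl(\Delta\bar F+\frac{\bar F-\bar f}{\vartheta^2t}\Bigr)
\le\psi'(\bar f)(\Delta\bar F+\vartheta\bar\gamma).
\]
Combining this with (\ref{smoothdrift}) and (\ref{chain}),
\[
Lf^*-\Delta F^*\ge\psi'(\bar f)\bigl((1-3\vartheta)\bar\gamma-\eta\bar f\bigr).
\]
Where $\bar f\le1-\vartheta$, (\ref{logistic}) gives $\eta\bar f\le\vartheta\bar\gamma$. Elsewhere $\psi'(\bar f)\le2e^{-1/\vartheta}\le1/(2R)$, so $\psi'(\bar f)\eta\bar f\le\eta^*f^*/2$. In both cases
\[
\gamma^*:=Lf^*-\Delta F^*+\eta^*f^*\ge(1-4\vartheta)\psi'(\bar f)\bar\gamma+\eta^*f^*/2.
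\]
With (\ref{chain}) and $M\ge2$, this proves (C2) with constant $(1+6\vartheta)M$. Finally, $f^*\le2\bar f$ and $1-f^*\le\psi'(\bar f)(1-\bar f)$. So (\ref{logistic}) gives $2R\eta^*f^*(1-f^*)\le4\vartheta^2\psi'(\bar f)\bar\gamma\le\gamma^*$, which is (C3).
\finproof

Apply Proposition~\ref{amplify} repeatedly, starting from $R=M^{200}$, until $R>n^4$. For large $M_0$ we have $\prod_{m\ge0}(1+6(2^mM^{200})^{-1/16})\le2$. The first parameter therefore stays at most $2M\le R^{1/100}$, and every application is legitimate. We end with a $(2M,R)$-certificate, again denoted $(\eta,f,F)$. Put $W=\tot f$ and $S=\tot\gamma$. The initial value of $W$ is at least $W_0$, and
\[
LW=S-\eta W,\qquad |L|W\le2MS,\qquad |\nabla_jW|\le2M.
\]

Suppose $W\le n/K$. Then some $i$ has $f_i\le1/2$, and (C3) gives $\eta f_i\le CS/R$. By Proposition~\ref{kernel}(b) applied to $F$, together with (\ref{lap}) and (C2), we have $\max f-\min f\le CMn^2S$. Thus
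\[
\eta W\le CMn^3S/R\le CMS/n\le S/2.
\]
We finish with the usual exponential drift argument \cite{hajek}. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
\[
Le^{-\theta W}\le\theta e^{-\theta W}(-S/2+4\theta M^2S)=0.
\]
If instead $W>n/K$, then $W\ge n/K-2M\ge n/(2K)$ after the next step. So each step increases the expectation of $e^{-\theta W}$ by at most $e^{-\theta n/(2K)}$. As $e^{-\theta W}=1$ at solutions, the theorem follows.
\finproof

\section{Exponential survival on nearly regular formulas}\label{survival}

An isolated wrong variable is corrected at rate at most $\beta$ per clause, and makes other variables wrong at rate at least $(k-1)\alpha$ per clause. This suggests the condition in our main theorem.

\begin{theorem}\label{main}
Let $k\ge3$, $K\ge1$ and $(k-1)\alpha>\beta$. There are $d_0,c_0>0$, depending only on $k,K,\alpha,\beta$, such that the following hold for every $(\alpha,\beta)$-walk on a connected, linear, $(d,K)$-regular $k$-XOR formula with $n$ variables and $d\ge d_0$.
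\begin{enumerate}
\item From an assignment violating $v$ clauses, $\Pr[T\le e^{c_0n}]\le e^{-c_0v/d}+e^{-c_0n}$.
\item From any assignment that is not a solution, $\E[T]\ge e^{c_0n}$.
\item From a uniformly random assignment, $\Pr[T\le e^{c_0n}]\le e^{-c_0n}$.
\end{enumerate}
\end{theorem}

The proof occupies this section. We construct a certificate from the violated clauses and the owners, without reference to any particular solution.

Put $\pi_j=d_j/d\in[1,K]$. By the hypothesis we can fix $\eps\in(0,1/100)$ such that
\begin{equation}\label{rates}
\frac{1+10\eps}{k-1}\,\pi_j\rho_j\le r_j\le(1-10\eps)\,\pi_j\rho_j.
\end{equation}
From now on $C,c$ and the constants in $O(\cdot)$ depend only on $k,K,\alpha,\beta$. We choose $s>0$ small in terms of these, and then $\delta>0$ small in terms of all of them and $s$. The notation $o(\cdot)$ refers to $\delta\to0$, uniformly in the formula and the state. Set
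\[
\ell=\log(1/\delta),\qquad \lambda=\exp(-\ell^{1/3}),
\]
and assume $d\ge\delta^{-10}$.

\subsection{Attributing disorder to a variable}

Let $P$ be the transition matrix of simple random walk on $(V,\sim)$. By reversibility, the column sums of $P^m$ lie in $[1/K,K]$. For $m\ge1$ its entries are at most $1/d$. Define
\[
a=\sum_{m\ge0}2^{-m}P^m\rho,\qquad A=\sum_{m\ge0}\lambda^mP^m\rho.
\]
Both lie between $\rho$ and $2$, and we have $Pa\le2a$ and $\lambda PA=A-\rho$. Flipping $j$ changes $\rho_j$ by at most $1$, changes $\rho_l$ by at most $1/d$ for $l\sim j$, and changes no other coordinate. Therefore
\begin{equation}\label{influence}
\sum_l(|\nabla_ja_l|+|\nabla_jA_l|)\le C,\qquad
|\nabla_ja_l|+|\nabla_jA_l|\le C/d\quad(l\ne j).
\end{equation}
If a bit $x$ is toggled exactly by the flips of the variables in a set $B$ with $|B|\le k$, then
\begin{equation}\label{toggle}
Lx=(1-2x)\sum_{l\in B}r_l\ge c\sum_{l\in B}\rho_l-Cx,\qquad |L|x\le C\sum_{l\in B}\rho_l.
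\end{equation}
Applied to the bits $x_Q$, this gives $L\rho\ge cP\rho-C\rho$ and $|L|\rho\le C(\rho+P\rho)$. It follows that
\begin{equation}\label{aA}
|L|a\le Ca,\qquad \lambda LA\ge c(A-\rho)-C\lambda A,\qquad \lambda|L|A\le CA.
\end{equation}
We also need the implication
\begin{equation}\label{blocked}
a_l>\lambda\ \Longrightarrow\ A_l\ge\sqrt\delta.
\end{equation}
Indeed, if $a_l>\lambda$, then $(P^m\rho)_l\ge\lambda/4$ for some $m\le\lceil\log_2(2/\lambda)\rceil$. Hence $A_l\ge\lambda^{m+1}/4\ge\exp(-C\ell^{2/3})$.

Let $(i,j)$ be an ordered pair with $i\sim j$, and let $Q$ be the clause containing it. Define
\begin{gather*}
x_{ij}=\begin{cases}x_Q&\text{if }\rho_i\le1/2,\\ 1-x_Q&\text{otherwise,}\end{cases}
\qquad A_{ij}=\sum_{l\in Q\setminus\{i\}}A_l,\\
\chi_{ij}=\prod_{l\in Q\setminus\{i,j\}}(1+a_l/\lambda)^{-s},
\qquad \xi_{ij}=x_{ij}\,\chi_{ij}\,\one[j\text{ owns }(Q,i)].
\end{gather*}
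Thus $x_{ij}=1$ when $Q$ disagrees with the majority of the clauses at $i$. The quantity $\xi_{ij}$ attributes this disagreement to $j$, and discounts it if the surroundings of a third variable of $Q$ are active.

Write $[\,\cdot\,]_i$ for the average over the pairs $(i,j)$ with $i$ fixed, and put $\tilde\rho_i=\min(\rho_i,1-\rho_i)$. Since each $(Q,i)$ has one owner,
\begin{equation}\label{avg}
[x]_i=\tilde\rho_i,\qquad [\xi]_i\le\tilde\rho_i/(k-1).
\end{equation}
Call $i$ {\em calm} if $\tilde\rho_i\le1/4$. In that case $x_{ij}$ is toggled exactly by the flips in $Q\setminus\{i\}$. In particular, flipping $i$ leaves it unchanged.

\begin{proposition}\label{pair}
Let $u_j=\min\{\tilde\rho_j/((k-1)\delta),\,\ell^3\}$. If $i$ is calm, then
\begin{align*}
L\xi_{ij}/\delta\ge{}&\pi_j\bigl((1+9\eps)u_j-(1-9\eps)\xi_{ij}/\delta\bigr)\\
&-C(\lambda^s+\delta\ell^3)\,x_{ij}/\delta-C\ell^3\,\one[A_{ij}\ge\sqrt\delta].
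\end{align*}
Moreover $L(x_{ij}+\lambda A_{ij})\ge cA_{ij}-Cx_{ij}$, and each of $x_{ij}$, $\lambda A_{ij}$, $\xi_{ij}$ has activity at most $C(x_{ij}+A_{ij})$.
\end{proposition}

\beginproof
Let $l$ range over $Q\setminus\{i,j\}$. For $m$ outside this set, (\ref{influence}) gives
\[
|\nabla_m\log\chi_{ij}|\le2s\sum_l\frac{|\nabla_ma_l|}{\lambda+a_l}=o(1).
\]
By (\ref{aA}), such flips contribute at most $Cs\chi_{ij}$ to the activity of $\chi_{ij}$. Also $r_l\chi_{ij}\le Ka_l(1+a_l/\lambda)^{-s}\le C\lambda^s$. There are two cases.
\begin{itemize}
\item {\bf Case 1: $x_{ij}=0$.} Then $\xi_{ij}=0$, so $L\xi_{ij}\ge0$. This suffices if $A_{ij}\ge\sqrt\delta$. Otherwise all $a_l\le\lambda$ by (\ref{blocked}), and flipping $j$ raises $\xi_{ij}$ to at least $(1-o(1))2^{-ks}$. For small $s$, (\ref{rates}) gives $L\xi_{ij}\ge(1+9\eps)\pi_j\delta u_j$.
\item {\bf Case 2: $x_{ij}=1$.} A flip in $Q\setminus\{i\}$ sets $\xi_{ij}$ to zero, and any other flip changes only the factor $\chi_{ij}$. Hence
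\[
L\xi_{ij}\ge-(r_j+Cs)\xi_{ij}-C\lambda^s\ge-(1-9\eps)\pi_j\xi_{ij}-C\lambda^s.
\]
The term containing $u_j$ is at most $C\ell^3x_{ij}$, so the first inequality holds again.
\end{itemize}
The remaining claims follow from (\ref{toggle}), (\ref{aA}) and the bound on $\chi_{ij}$ just proved.
\finproof

\subsection{The certificate}

The decay rate of $\xi_{ij}$ depends on $\pi_j$, so we group together pairs with nearly equal rates. For each $i$, sort the pairs $(i,j)$ into $O(\ell^3)$ classes by the value of $\lfloor\ell^3\log\pi_j\rfloor$. Merge all classes with fewer than $\delta^2d$ members into one largest class, and call the members so moved {\em exceptional}. The resulting sets are the {\em bundles at $i$}. Each bundle $b$ has $|b|\ge\delta^2d$, and a fraction $O(\ell^6\delta^2)$ of its members is exceptional.

Let $[\,\cdot\,]_b$ denote the average over $(i,j)\in b$. Let $\pi_b=1/[1/\pi_j]_b$ and $\nu_b=|b|/(d\pi_b)$. The weights $\nu_b$ of the bundles at $i$ sum to $\nu_i$. For non-exceptional members, $\pi_b/\pi_j=1+O(\ell^{-3})$.

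For a bundle $b$ at $i$ define
\[
X_b=\frac{[x_{ij}]_b+[x_{ij}]_i}{\delta},\qquad
Z_b=\frac{[A_{ij}]_b+[A_{ij}]_i}{\delta},\qquad Y_b=X_b+\lambda Z_b.
\]
All three are $O(1/\delta)$. With $\varphi_b=(1+X_b)^s-1$ and $\hat X_b=\min(X_b,1)$, put
\begin{align*}
y_b&=\delta^{-1}[\xi_{ij}\pi_b/\pi_j]_b+\varphi_b+\ell^{-2}\log(1+Y_b),\\
z_b&=\delta^{-1}[\xi_{ij}]_b+\varphi_b+\sqrt s\,\hat X_b.
\end{align*}
The first terms carry the branching. The term $\varphi_b$ makes $y_b$ and $z_b$ large in very disordered regions, where attribution fails. The last terms absorb errors.

Let $g(y)=1-e^{-y}$, $f_b=g(\min(y_b,2\ell^2))$ and $F_b=g(z_b)$. Our certificate is
\[
f_i=\sum_{b\text{ at }i}\frac{\nu_b}{\nu_i}f_b,\qquad
F_i=\sum_{b\text{ at }i}\frac{|b|}{(k-1)d_i}F_b,\qquad
\eta=4e^{-\ell^2/(2K)}.
\]
The two systems of weights agree up to a factor $K$. They are chosen so that
\begin{equation}\label{split}
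(\Delta F)_i=\sum_{b\text{ at }i}\frac{\nu_b}{\nu_i}D_b,\qquad\text{where }D_b=\pi_b([F_j]_b-F_b).
\end{equation}
Call $b$ {\em saturated} if $y_b>\ell^2$.

\begin{proposition}\label{bundle}
If $b$ is saturated, then
\[
|L|f_b+(D_b)_++(1-f_b)+(1-F_b)\le\eta/4.
\]
If $b$ is not saturated, then $|y_b-z_b|\le\eps$ and
\[
|L|f_b\le Ce^{-y_b}(X_b+Z_b),\qquad Lf_b-D_b\ge\delta^2e^{-y_b}(X_b+Z_b).
\]
\end{proposition}

\beginproof
We drop the subscript $b$ from $X,\hat X,Y,Z,\varphi,y,z$. If $i$ is not calm, then $X\ge1/(8\delta)$ both before and after any flip. Then $y\ge2\ell^2$ throughout, and no flip changes $f_b$.

Suppose $i$ is calm. By linearity, the flipped variable lies in $Q\setminus\{i\}$ for at most $k-1$ pairs $(i,j)$. For all other pairs, $x_{ij}$ and the owner are unchanged, while $\xi_{ij}$ and $A_{ij}$ change by $O(1/(\lambda d))$. So a flip changes $X,Y,y$ by at most $C\delta^{-3}/d\le\delta^6$. By Proposition~\ref{pair}, each of them has activity at most $C(X+Z)$. This proves $|L|f_b\le Ce^{-y}(X+Z)$ in all cases.

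The saturated case now follows from $X+Z\le C/\delta$, $z\ge(y-1)/K$ and $D_b\le K(1-F_b)$.

Assume from now on that $y\le\ell^2$. Then $\varphi\le\ell^2$, so $X\le\ell^{3/s}$ and $i$ is calm. Also $[\xi_{ij}]_b\le K\delta\ell^2$. The first terms of $y$ and $z$ therefore differ by $O(\ell^{-1}+\ell^6\delta)$, and $|y-z|\le\sqrt s+o(1)\le\eps$.

We estimate the drifts of the three terms of $y$. By (\ref{toggle}) and Proposition~\ref{pair}, $LX\ge-CX$ and $LY\ge cZ-CX$. Note that $X(1+X)^{s-1}\le\hat X+\varphi$. Taylor's formula and the bounds on jumps and activities give
\begin{align*}
L\varphi&\ge-Cs(\hat X+\varphi)-C\delta^6(X+Z),\\
L\log(1+Y)&\ge\frac{cZ}{1+Y}-C\hat X-C\delta^6(X+Z).
\end{align*}
By Proposition~\ref{pair}, the drift of the first term of $y$ is at least
\[
\pi_b\bigl((1+9\eps)[u_j]_b-(1-9\eps)[\xi_{ij}]_b/\delta\bigr)
-C(\lambda^s+\delta\ell^3)X-C\ell^3\min(1,\sqrt\delta Z).
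\]
The first error here is $o(\hat X)$, because $X\le\ell^{3/s}\hat X$. The second is $o(\ell^{-2}Z/(1+Y))$, because
\[
\frac Z{1+Y}\ge\frac12\min\Bigl(\frac1\lambda,\ \frac Z{1+\ell^{3/s}}\Bigr).
\]
The Taylor errors are absorbed in the same two terms, since $\hat X\ge\delta X/2$ and $Z/(1+Y)\ge c\delta Z$. For small $s$ we have $Cs(\hat X+\varphi)\le(1-9\eps)\pi_b(\sqrt s\,\hat X+\varphi)$. Adding the three drifts, we obtain
\begin{equation}\label{Ly}
Ly\ge\pi_b\bigl((1+9\eps)[u_j]_b-(1-9\eps)z\bigr)+c\ell^{-2}\delta Z.
\end{equation}

It remains to bound $D_b$. By (\ref{avg}) and $\varphi_{b'}\le sX_{b'}$, the size-weighted average of $z_{b'}$ over the bundles at $j$ is at most
\[
\frac{\tilde\rho_j}{\delta}\Bigl(\frac1{k-1}+2s+2\sqrt s\Bigr)\le\frac{(1+\eps)\tilde\rho_j}{(k-1)\delta}.
\]
Concavity of $g$ shows that $F_j-F_b$ is at most $e^{-z}$ times the difference between this number and $z$. Also $F_j-F_b\le1-F_b=e^{-z}$. Since $z+1\le\ell^3$, the two bounds together give $F_j-F_b\le e^{-z}((1+\eps)u_j-z)$. Using $|y-z|\le\eps$,
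\[
D_b\le\pi_be^{-y}\bigl((1+9\eps)[u_j]_b-(1-\eps)z\bigr).
\]
On the other hand, $Lf_b\ge e^{-y}(Ly-C\delta^6(X+Z))$ by Taylor's formula. With (\ref{Ly}),
\[
Lf_b-D_b\ge e^{-y}\bigl(8\eps z+c\ell^{-2}\delta Z-C\delta^6(X+Z)\bigr).
\]
As $z\ge\sqrt s\,\delta X/2$, the right side is at least $\delta^2e^{-y}(X+Z)$.
\finproof

\begin{proposition}\label{cert}
The triple $(\eta,f,F)$ is an $(M,M^{200})$-certificate with $M=\delta^{-5}$.
\end{proposition}

\beginproof
At a solution all $x_{ij}$ and $A_{ij}$ vanish, so $f=0$.

Fix $i$, and let $\Gamma_i$ be the sum of $(\nu_b/\nu_i)e^{-y_b}(X_b+Z_b)$ over the unsaturated bundles at $i$. The saturated bundles have total weight $\sum\nu_b/\nu_i\le2f_i$. By (\ref{split}) and Proposition~\ref{bundle},
\[
\gamma_i\ge\delta^2\Gamma_i+\eta f_i/2,\qquad |L|f_i\le C\Gamma_i+\eta f_i/2.
\]
For any two bundles $b,b'$ at $i$, the bound $|b'|\ge\delta^2d$ gives
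\[
f_{b'}+F_{b'}\le C(X_{b'}+Z_{b'})\le C\delta^{-3}[x_{ij}+A_{ij}]_i\le C\delta^{-2}(X_b+Z_b).
\]
So $f_i+F_i\le C\delta^{-2}(X_b+Z_b)$ for every $b$ at $i$. We use this for unsaturated bundles and $f_i+F_i\le2$ for saturated ones, to get
\begin{align*}
|F_i-f_i|+f_i(1-f_i)&\le(f_i+F_i)\bigl((1-f_i)+(1-F_i)\bigr)\\
&\le C\delta^{-2}\Gamma_i+C\eta f_i.
\end{align*}
Altogether $|L|f+|F-f|+\eta f+f(1-f)\le C\delta^{-4}\gamma\le M\gamma$. Since $\eta\le M^{-201}$ for small $\delta$, this proves (C2) and (C3).

For (C1), consider a flip of $m$. Only calm $i$ contribute, so
\[
\tot{|\nabla_mf|}\le\frac C{\delta d}\sum_{i\text{ calm}}\ \sum_{j\sim i}
\bigl(|\nabla_m\xi_{ij}|+|\nabla_mx_{ij}|+|\nabla_mA_{ij}|\bigr).
\]
There are $O(d)$ pairs with $m\in Q\setminus\{i\}$, each contributing $O(1)$. Any other pair contributes at most $\sum_{l\in Q}(|\nabla_ma_l|/\lambda+|\nabla_mA_l|)$, and each $l$ occurs for $O(d)$ pairs. By (\ref{influence}), $\tot{|\nabla_mf|}\le C/(\delta\lambda)\le M$.
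\finproof

\noindent{\bf Proof of Theorem~\ref{main}.}\quad
Fix $\delta$ so small that the above holds and $M\ge M_0$. Since $n>d\ge M^2$, Theorem~\ref{criterion} applies. For every bundle at $i$ we have $y_b\ge\ell^{-2}\log(1+\lambda(P\rho)_i)$. So $f_i$ is at least a positive constant, depending on $\delta$, times $(P\rho)_i$. Moreover $\sum_i(P\rho)_i\ge v/(K^2d)$. Hence there is $c_1=c_1(k,K,\alpha,\beta)>0$ such that
\[
\Pr[T\le e^{c_1n}]\le e^{-c_1v/d}+e^{-c_1n}.
\]
This gives part 1. We may increase $d_0$, and with it $n$, without changing $c_1$.

If $0<v<d/2$, then more than $d/2$ clauses are violated after the first step. So from any non-solution $\Pr[T>e^{c_1n}]\ge1-e^{-c_1/2}-e^{-c_1n}$, which gives part 2 with a smaller constant.

For a uniform assignment $\E[v]\ge nd/(2k)$, and each variable affects $v$ by at most $Kd$. The bounded differences inequality \cite{mcd} gives $\Pr[v\le nd/(4k)]\le e^{-n/(8k^2K^2)}$, and part 3 follows.
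\finproof

\section{Time to social balance on triangle-rich networks}

Following \cite{istrate}, the {\em triadic dual} of $G$ is the hypergraph whose vertices are the triangles of $G$, with one hyperedge for each edge of $G$, consisting of the triangles that contain it. We again write $T$ for the number of steps until the process stops.

\begin{theorem}\label{balance}
Consider the triad dynamics on a graph $G$ with $n$ edges.
\begin{enumerate}
\item From every state, $\E[T]\le n/(2p-1)$ if $p>1/2$, and $\E[T]\le n^2$ if $p\ge1/2$.
\item Let $1/5<p<1/2$ and $K\ge1$. There are $d_0,c_0>0$, depending only on $p,K$, with the following property. If the triadic dual of $G$ is connected and every edge lies in between $d$ and $Kd$ triangles, where $d\ge d_0$, then from every imbalanced state
\[
e^{c_0n}\le\E[T]\le np^{-n}.
\]
From uniformly random signs, $T>e^{c_0n}$ with probability at least $1-e^{-c_0n}$.
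\end{enumerate}
\end{theorem}

\beginproof
The upper bounds are elementary, in the manner of \cite{papa}. Let $B\in[0,n]$ be the number of positive edges. Each step changes $B$ by $\pm1$, and increases it with probability at least $p$. So any $n$ consecutive steps reach balance with probability at least $p^n$, and $\E[T]\le np^{-n}$. For $p\ge1/2$, the expected increase of $B$ per step is at least $2p-1$, and that of $B^2$ is at least $1$. Optional stopping gives part 1.

For the lower bounds, regard edges as variables and triangles as clauses. Two triangles share at most one edge, so this is a connected, linear, $(d,K)$-regular 3-XOR formula. The dynamics is an $(\alpha,\beta)$-walk, where $\alpha$ and $\beta$ are the smaller and the larger of $p$ and $(1-p)/2$. (The value $1/3$ always lies between them.) The condition $2\alpha>\beta$ is exactly $1/5<p<1/2$, and Theorem~\ref{main} applies.
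\finproof

At $p=1/2$ we have $2\alpha=\beta$. So the strict inequality in Theorem~\ref{main} cannot be replaced by a weak one.

\begin{remark}\label{examples}
Part 2 applies to networks of very different shapes. Take any connected graph of maximum degree $D\ge1$, replace each vertex by a $w$-clique, and replace each edge by a complete bipartite graph. For large $w$ the hypotheses hold with $d=2w-2$ and $K=D+1$.

A one-dimensional example is the {\em ring of range $w$}, in which each of $N>3w$ vertices on a cycle is joined to all vertices within distance $w$. An edge of length $l$ lies in $2w-1-l$ triangles, so we may take $d=w-1$ and $K=2$. For fixed $p\in(1/5,1/2)$, a ring of sufficiently large constant range therefore needs exponential time, in contrast with the cycle of triangles in \cite{istrate}.
\end{remark}

\section{The case of bounded degree with $p$ close to $1/2$}

The dependence of $d_0$ on $p$ is necessary.

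\begin{theorem}\label{fast}
For every $D$ there is $\eps_D>0$ with the following property. Let $G$ have $n$ edges, each lying in at most $D$ triangles, and let every triangle lie in a 4-clique. If $1/2-\eps_D\le p\le1/2$, then $\E[T]\le n/\eps_D$ from every state.
\end{theorem}

\beginproof
Assume $1/3\le p\le1/2$. Run the dynamics in continuous time by giving each triangle a Poisson clock of rate one, ignoring rings at balanced triangles. Let $I(t)$ count the imbalanced triangles at time $t$, and $I_3(t)$ the all-negative ones.

Consider a 4-clique that contains an imbalanced triangle but no all-negative one. It has two or four imbalanced triangles. A flip balances the clique only if there are exactly two and their common edge is flipped. An imbalanced triangle has two positive edges, so one of them can be flipped while leaving the clique imbalanced. This adds a negative edge. After at most five such moves the clique contains an all-negative triangle.

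At most $6D$ clocks can affect the clique, and each prescribed move has probability at least $1/4$ when its clock rings. So with probability at least some $c_D>0$, exactly the prescribed rings and moves occur during $[t,t+1]$. The resulting all-negative triangle shares an edge with the original imbalanced one, and so is counted at most $3D$ times. Thus $\E[I_3(t+1)]\ge3\eps_D\E[I(t)]$, where $\eps_D=\min(c_D/(9D),1/6)$.

Integrating over $t$ gives $\E[T_3]\ge3\eps_D\E[T]$, where $T_3$ counts the updates of all-negative triangles. Each such update removes a negative edge, and any other update adds $1-2p\le2\eps_D$ negative edges on average. Since $\E[T]$ is finite,
\[
0\le n+2\eps_D\E[T]-\E[T_3]\le n-\eps_D\E[T].
\]
\finproof

Rings of range $w\ge3$ satisfy these hypotheses. Hence $d_0(p,2)\to\infty$ as $p\uparrow1/2$. Moreover, for each $p\in(1/5,1/2)$ and each sufficiently large fixed $w$, the rings of range $w$ show both behaviors below $1/2$: the time is exponential at $p$ and linear at some $p'\in(p,1/2)$.

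\section{Application to XOR-SAT}

The RandomWalk algorithm repeatedly picks a uniformly random violated clause and flips a uniformly random variable in it. Istrate \cite{istrate} showed that it runs in polynomial expected time on satisfiable, connected, linear 3-XOR formulas in which every variable has degree two. At large degree no such formula is easy.

\begin{theorem}
For all $k\ge3$ and $K\ge1$ there are $d_0,c_0>0$ with the following property. Let $\Phi$ be a satisfiable, connected, linear, $(d,K)$-regular $k$-XOR formula with $n$ variables and $d\ge d_0$. From every assignment that is not a solution, RandomWalk satisfies
\[
e^{c_0n}\le\E[T]\le nk^n.
\]
From a uniformly random assignment, it finds a solution within $e^{c_0n}$ steps with probability at most $e^{-c_0n}$.
\end{theorem}

\beginproof
The lower bounds are Theorem~\ref{main} with $\alpha=\beta=1/k$. For the upper bound, fix a solution. Each step moves toward it with probability at least $1/k$, so any $n$ consecutive steps reach some solution with probability at least $k^{-n}$.
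\finproof

By a union bound, independent random restarts also need exponential time on these formulas.

\section{Conclusions}

For $1/5<p<1/2$, on networks with connected triadic dual whose edges lie in large and comparable numbers of triangles, the time to social balance is exponential for local reasons. No Cheeger constant enters the bound. Theorem~\ref{criterion} uses nothing specific to parity constraints, and may be useful for other non-monotone particle systems.

Three questions remain open. The first is the range $p\le1/5$, where the worst-case rates in (\ref{rates}) lose too much and the signs of the edges would have to be taken into account. The second is whether a large minimum degree suffices without a bound on the ratio of degrees. The third is the least degree at which all connected, linear, regular 3-XOR formulas are exponentially hard for RandomWalk. It exceeds two by \cite{istrate}, we have shown that it is finite, and we do not know whether it equals three.

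\end{document}
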